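# Nearly Tight Subpolynomial Diameter Guarantees for Complete, Average and Euclidean Centroid Linkage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agglomerative clustering repeatedly joins the two closest clusters. We ask how much wider its $k$ clusters can be than those of the best $k$-clustering of the same $n$ points. In general metric spaces, earlier guarantees are polynomial in $k$, and hence only polynomial in $n$ over the whole dendrogram. We show that three classical linkages lose only a factor $n^{o(1)}$ at every level, and we give nearly matching lower bounds. In metric spaces, the worst-case ratio is $n^{(1/2+o(1))\log\log\log n/\log\log n}$ for complete linkage and $\exp((\log n)^{3/4+o(1)})$ for average linkage. In Euclidean spaces of unrestricted dimension, it is $\exp((\log n)^{1/2+o(1)})$ for centroid linkage. The proofs bound the number of clusters left when a $\gamma$ constraint, which forbids long joins, halts the algorithm. The upper bounds also hold under must-link and $\delta$ constraints. Under cannot-link constraints they hold with $\psi k$ clusters in place of $k$, where $\psi$ is the largest possible number of mutually conflicting clusters.

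## 1. INTRODUCTION AND MOTIVATION

A dendrogram lets the user choose the number of clusters after the algorithm has run. This is useful only if each level is a reasonable clustering. The agglomerative algorithm of Figure 1 never reconsiders a join, so an early mistake can affect every later level.

> 1. Start with the connected components of the must-link constraints. Unconstrained points are singletons.
> 2. While some two clusters have no cannot-link constraint between them, join a closest such pair. Break ties arbitrarily.

**Figure 1: Agglomerative Clustering with Constraints**

Davidson and Ravi [8] studied this algorithm in the presence of constraints. They bounded the range of feasible levels and showed that cannot-link constraints cause dead ends. They also introduced the $\gamma$ constraint, which forbids joining clusters whose centroids are more than $\gamma$ apart. Their bounds on the number of clusters do not cover this constraint, and they assessed the quality of the dendrogram experimentally. Both points lead to one question. *If the data can be divided into $k$ groups of diameter $\Delta$, how large must $\gamma$ be for the algorithm to reach $k$ clusters?*

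The answer governs the **approximation ratio**: the largest diameter at level $k$, divided by the least possible largest diameter $\mathrm{OPT}_k$. Dasgupta and Long [7] showed that specially designed hierarchies achieve a constant ratio. Complete linkage does so in Euclidean spaces of fixed dimension [1, 9]. Table 1 lists the known bounds in general metric spaces. For centroid linkage there are results on running time and dendrogram height [4, 5], but we know of no published bound on this ratio.

| Linkage | Lower bound | Upper bound |
|---|---|---|
| Single | $\Omega(k)$ [7] | $O(k)$ [3] |
| Complete | $\Omega(k)$ [3] | $O(k^{1.30})$ [6] |
| Average | $\Omega(k)$ [12] | $O(\min\{k,\log n\}\,k^{1.59})$ [12] |

**Table 1: Earlier Bounds, in Terms of $k$**

These bounds do not show that complete or average linkage is better than single linkage, although [6, 12] obtain separations for other criteria. However, the $\Omega(k)$ examples for complete and average linkage have exponentially many points. As a function of $n$, the gap has been between roughly logarithmic and polynomial.

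Table 2 nearly closes this gap. Throughout, $\log$ has base 2 and $\ell=\log n$. The worst case is over all unconstrained inputs with at most $n$ points and all levels.

| Linkage | Space | Lower bound $f(n)$ | Upper bound $F(n)$ |
|---|---|---|---|
| Complete | metric | $2^{(1/2-o(1))\,\ell\log\log\ell/\log\ell}$ | $2^{(1/2+o(1))\,\ell\log\log\ell/\log\ell}$ |
| Average | metric | $2^{\Omega(\ell^{3/4}/\log\ell)}$ | $2^{O(\ell^{3/4}\log^2\ell)}$ |
| Centroid | Euclidean, any dimension | $2^{\Omega(\sqrt\ell)}$ | $2^{O(\sqrt\ell\,\log^{3/2}\ell)}$ |

**Table 2: Our Bounds, in Terms of $n$**

Our contributions are as follows.

- We give one counting argument that bounds the number of clusters left by a $\gamma$ constraint, allowing must-link, $\delta$ and cannot-link constraints (Section 3).
- We derive the three upper bounds from it (Section 4). They hold for all $k$, and improve on Table 1 for large $k$, for instance when $k=n^{\Omega(1)}$.
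- We prove the three lower bounds, for every way of breaking ties (Section 5 and Appendix A). For complete linkage even the leading constant of the exponent matches.

Single linkage has ratio $\Theta(n)$: take $k=\lceil n/2\rceil$ and points on a line whose gaps increase from 1 to 2. In metric spaces the worst cases are therefore strictly ordered. Average linkage is better than complete linkage, which is better than single linkage.

## 2. DEFINITIONS AND MAIN THEOREMS

Let $S$ be a set of at most $n$ points with metric $d$. We may assume that $n$ is large. The **linkage** $D(A,B)$ is one of the following:

- the maximum of $d$ on $A\times B$ (complete linkage);
- the mean of $d$ on $A\times B$ (average linkage);
- the distance $\|\mu(A)-\mu(B)\|$ between the centroids (centroid linkage, for Euclidean $S$).

In each case $D(A,B)\le\operatorname{diam}(A\cup B)$. The **length** of a join is the linkage of the joined pair.

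A must-link (ML) constraint puts two points in the same cluster, and a cannot-link (CL) constraint separates them. A $\delta$ constraint amounts to ML constraints on all pairs closer than $\delta$ [8]. We assume that no ML component contains a CL pair.

Two sets **conflict** if some CL pair has one point in each. Let $\psi$ be the largest number of disjoint, nonempty, pairwise conflicting sets none of which contains a CL pair. Without CL constraints, $\psi=1$. If some points are labeled with $c$ classes and the CL pairs are exactly the differently labeled pairs, then $\psi=c$.

**DEFINITION 2.1.** *For a run of Figure 1, let $P(\gamma)$ be the first clustering in which any two clusters at linkage at most $\gamma$ conflict.*

This is where a $\gamma$ constraint on the linkage halts the run. All earlier joins have length at most $\gamma$, and $P(\gamma)$ refines $P(\gamma')$ when $\gamma\le\gamma'$.

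**THEOREM 2.1.** *For each of the three linkages there is a function $F$ as in Table 2 with the following property. Suppose $S$ can be partitioned into $k$ groups of diameter at most $\Delta>0$ that satisfy the ML constraints. Then in every run:*

*(a) $|P(\gamma)|\le\psi k$ whenever $\gamma\ge F(n)\Delta$;*

*(b) the first clustering with at most $\psi k$ clusters has all diameters at most $F(n)\Delta$.*

The groups need not satisfy the CL constraints. In this formulation the factor $\psi$ is necessary, as $k$ distant groups that each contain all $c$ labels show.

**THEOREM 2.2.** *For each of the three linkages there is a function $f$ as in Table 2 with the following property. For all large $n$ there are an unconstrained input with at most $n$ points and a number $k$ with $\mathrm{OPT}_k>0$, such that every run makes a join of length at least $f(n)\,\mathrm{OPT}_k$ before reaching $k$ clusters. In particular, level $k$ has a cluster of at least this diameter.*

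Until Section 5, fix the groups and a run. Put $\kappa=1$ for complete linkage and $\kappa=2+2\ln n$ otherwise. The average linkage case of the next lemma is essentially in [12].

**LEMMA 2.1.** *If $\gamma\ge\Delta$, every cluster of $P(\gamma)$ has diameter at most $\kappa\gamma$.*

**Proof:** ML components have diameter at most $\Delta$, so the complete linkage case is immediate.

For the other linkages, follow the cluster $A$ containing a point $x$. Initially $D(\{x\},A)\le\Delta$. When $A$ is joined to $A'$, the triangle inequality shows that this quantity grows by at most
$$\frac{|A'|}{|A|+|A'|}\,D(A,A')\le\gamma\ln\frac{|A|+|A'|}{|A|}.$$
It therefore stays at most $\Delta+\gamma\ln n$. Finally, $d(x,x')\le D(\{x\},A)+D(\{x'\},A)$. □

**OBSERVATION 2.1.** *Delete some clusters of $P(\gamma)$ from the input. The remaining joins, in their original order, begin a valid run on the remaining points. Its clustering at threshold $\gamma$ consists of the remaining clusters.*

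This holds because a closest permitted pair stays closest when its competitors are deleted.

## 3. BOUNDING THE NUMBER OF CLUSTERS UNDER THE γ CONSTRAINT

Inside each final cluster that is not too large, we look for a subcluster whose size and surrounding volume change slowly between two consecutive scales. Such a subcluster will be determined, up to a joinable distance, by a few points. This limits how many of them can coexist. Choosing scales by volume growth is a familiar device in metric embeddings [11].

### 3.1 Regular Clusters

The argument has integer parameters $h,q\ge1$ and a real parameter $\lambda\ge6$. Set
$$m=\lceil4\log\ell\rceil+2,\qquad J=\Big\lfloor\frac{\ell+1}{h}+2q\ln\ell\Big\rfloor+1,\qquad \gamma_j=(7\kappa)^m\lambda^j\Delta\quad(0\le j\le J).$$
Let $\nu$ be the measure that spreads one unit of mass uniformly over each group, so $\nu(S)=k$.

A **scale-$j$ cluster** is a cluster $B\in P(\gamma_j)$, considered together with the index $j$. Define
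$$U(B)=\{y\in S:\min_{x\in B}d(x,y)\le2\kappa\gamma_j\},\qquad V(B)=\log\nu(U(B)),\qquad\Phi(B)=|B|\,\nu(U(B)).$$
The set $U(B)$ contains a whole group, so $0\le V(B)\le\ell$. The **pieces** of $B$ are the scale-$(j-1)$ clusters inside it. If $E$ is a piece, then $U(E)\subseteq U(B)$.

**DEFINITION 3.1.** *A cluster $B$ of scale $j\ge1$ is **regular** if every piece $E$ satisfies*
$$\Phi(E)>2^{-h}\Phi(B)\qquad\text{and}\qquad V(E)>\Big(1-\frac1{2q}\Big)V(B).$$
*A **box** for $B$ is a set $U(E_1)\times\dots\times U(E_q)\subseteq S^q$, where the $E_a$ are pieces of $B$. Repetitions are allowed.*

When $j$ is fixed we write $\gamma=\gamma_j$ and $\eta=\gamma_{j-1}$. Let $N(y)$ be the ball in $S$ of radius $\kappa\gamma+4\kappa\eta$ about $y$. Lemma 2.1 and $\lambda\ge6$ give, for any pieces $E,E'$ of a scale-$j$ cluster $B$,
$$y\in U(E)\quad\Longrightarrow\quad U(E')\subseteq N(y)\subseteq U(B).\tag{1}$$

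### 3.2 The Counting Theorem

**THEOREM 3.1.** *Suppose $h,J\le\ell$. Suppose also that, for every input as in Theorem 2.1, every run and every scale $1\le j\le J$, each regular cluster can be given a box so that no tuple lies in more than $h\psi$ of these boxes. Then $|P(\gamma_J)|\le\psi k$.*

**Proof:** We use induction on $k$, keeping $n$ and $\Delta$ fixed. The empty input is trivial.

*Case 1: For some $x\in S$ and $R\in[\Delta,\gamma_0/2]$, no point has distance from $x$ in $(R,3\kappa R]$.*

Let $X$ be the ball of radius $R$ about $x$. It contains the group of $x$. By Lemma 2.1, a cluster of $P(2R)$ that meets $X$ lies within $R+2\kappa R\le3\kappa R$ of $x$, and hence inside $X$. Any two such clusters have linkage at most $2R$, so they conflict.

Thus $X$ meets at most $\psi$ clusters of $P(2R)$, and so at most $\psi$ clusters of $P(\gamma_J)$. Delete the latter. At most $k-1$ groups remain and $\psi$ does not increase. Observation 2.1 and the induction hypothesis finish this case.

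*Case 2: There are no such $x$ and $R$.*

**CLAIM 3.1.** *Every cluster $B$ of every scale has $V(B)\ge m$.*

**Proof of claim:** Let $v(R)$ be the least mass of a ball of radius $R$ about a point of $S$. Then $v(\Delta)\ge1$. Suppose $\Delta\le R\le\gamma_0/(7\kappa)$. Every $x$ has a point $y$ at distance in $(2R,6\kappa R]$. The balls of radius $R$ about $x$ and $y$ are disjoint and lie within $7\kappa R$ of $x$. Hence $v(7\kappa R)\ge2v(R)$, and $v(\gamma_0)\ge2^m$.

**CLAIM 3.2.** *Every $A\in P(\gamma_J)$ with $|A|\le2n/k$ contains a regular cluster.*

**Proof of claim:** Start at $A$. While the current cluster has positive scale and is not regular, move to a piece that violates Definition 3.1. Neither $\Phi$ nor $V$ increases.

Since $1\le\Phi\le2n$, at most $(\ell+1)/h$ moves violate the first condition. Since $1\le V\le\ell$, at most $2q\ln\ell$ moves violate the second. There are fewer than $J$ moves, so we stop at a regular cluster.

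**CLAIM 3.3.** *Each scale has at most $h\psi k\,2^{-m/2}$ regular clusters.*

**Proof of claim:** Draw $y_1$ from $\nu/k$. Then draw $y_2,\dots,y_q$ independently from $\nu$ conditioned on $N(y_1)$. By (1), the tuple falls in the box of a regular cluster $B$ with probability at least
$$\frac{\prod_{a=1}^q\nu(U(E_a))}{k\,\nu(U(B))^{q-1}}\ \ge\ \frac{2^{(q-1/2)V(B)-(q-1)V(B)}}{k}\ \ge\ \frac{2^{m/2}}{k}.$$
The probabilities for all the boxes sum to at most $h\psi$.

Since $2^{m/2}\ge2\ell^2\ge2hJ$, there are at most $\psi k/2$ regular clusters in all. By Claim 3.2, at most $\psi k/2$ clusters of $P(\gamma_J)$ have size at most $2n/k$. Fewer than $k/2$ are larger. □

Since $(7\kappa)^m=2^{O(\log^2\ell)}$, Theorem 3.1 and Lemma 2.1 give both parts of Theorem 2.1 with
$$F(n)=\kappa\gamma_J/\Delta=2^{O(\log^2\ell)}\lambda^J.\tag{2}$$
It remains to choose the parameters and the boxes.

## 4. BOUNDS FOR THE THREE LINKAGES

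Fix a scale $j\ge1$. Every piece of a regular cluster $B$ has more than $2^{-h}|B|$ points, so $B$ has fewer than $2^h$ pieces.

For complete and average linkage we also need a subcluster that waits a while before its next join. Put $\theta_i=\eta+i(\gamma-\eta)/h$ for $0\le i\le h$.

**LEMMA 4.1.** *Every regular $B$ contains a cluster $C$ that belongs to both $P(\theta_i)$ and $P(\theta_{i+1})$ for some $0\le i<h$.*

**Proof:** Let $C_h=B$, and let $C_i$ be a smallest cluster of $P(\theta_i)$ inside $C_{i+1}$. If all these inclusions were strict, the piece $C_0$ would have at most $2^{-h}|B|$ points. □

Fix such $C$ and $i$, and call them the **core** and the **index** of $B$. The core is a union of pieces. The box hypothesis of Theorem 3.1 follows from this statement:

> $(*)$ If distinct regular clusters $B,B'$ have the same index $i$ and their boxes intersect, then their cores satisfy $D(C,C')\le\theta_{i+1}$.

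Indeed, such cores belong to $P(\theta_{i+1})$ and must conflict. So a tuple lies in at most $\psi$ boxes of each index.

### 4.1 Bounds for Complete Linkage

Choose
$$h=2\lceil\log(\ell/\log^3\ell)\rceil,\qquad q=2^{h/2},\qquad\lambda=10h+1.$$
Then $\theta_{i+1}-\theta_i=10\eta$. As in the fixed-dimensional analysis of [1], we describe a cluster by the small neighborhoods that it meets.

Take a maximal family $E_1,\dots,E_p$ of pieces inside $C$ whose sets $U(E_a)$ are disjoint. Regularity and the Cauchy–Schwarz inequality give
$$p\,2^{-h/2}\sqrt{\Phi(B)}<\sum_a\sqrt{|E_a|\,\nu(U(E_a))}\le\sqrt{\Phi(B)}.$$
Hence $p<q$. Repeat pieces to obtain a list of length $q$, and use its box.

Let $(y_a)$ lie in this box. Every $y_a$ is within $2\eta$ of a point of $C$. Conversely, every $x\in C$ lies in a piece $E$ such that $U(E)$ meets some $U(E_a)$. A common point of these sets is within $3\eta$ of $x$ and within $5\eta$ of $y_a$. Thus $d(x,y_a)\le8\eta$.

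If the tuple also lies in the box of $B'$, then every point of $C'$ is within $10\eta$ of a point of $C$. Therefore
$$D(C,C')\le\operatorname{diam}C+10\eta\le\theta_{i+1},$$
which proves $(*)$. Here $J=(1/2+o(1))\ell/\log\ell$ and $\log\lambda=\log\log\ell+O(1)$. Equation (2) gives the stated bound.

### 4.2 Bounds for Average Linkage

We describe the core by a random sample, as is done for mixed strategies in games [13]. The diameter bound of Lemma 2.1 is too weak for this purpose. We use the stopping argument of John and Nirenberg [10] instead.

Let $C\in P(\theta)$ with $\Delta\le\theta\le\gamma$. Consider its tree of joins, with the points of each ML component attached as children of that component. Every node $A$ satisfies
$$D(A,A)\le\theta.\tag{3}$$
This is clear for points and ML components. For a join of $A'$ and $A''$, the left side is a convex combination of $D(A',A')$, $D(A'',A'')$ and $D(A',A'')$.

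**LEMMA 4.2.** *Let $g$ be 1-Lipschitz, and write $g(A)$ for its mean on $A$. For every node $A$ and integer $t\ge0$, at most a fraction $2^{-t}$ of the points $x\in A$ satisfy $|g(x)-g(A)|>3t\gamma$.*

**Proof:** By (3), the mean of $|g(x)-g(A)|$ on $A$ is at most $\gamma$. So the maximal descendants $A'$ with $|g(A')-g(A)|>2\gamma$ cover at most half of $A$. The means on a node and on its parent differ by at most $\gamma$, so each such $A'$ has $|g(A')-g(A)|\le3\gamma$.

For $t\ge1$, a point that deviates from $g(A)$ by more than $3t\gamma$ lies in some such $A'$. It deviates from $g(A')$ by more than $3(t-1)\gamma$. The lemma follows by induction on $t$. □

Bernstein's inequality for subexponential variables [16, Section 2.8] now gives an absolute constant $c\in(0,1]$ with the following property. For independent uniform $x_1,\dots,x_q\in C$, 1-Lipschitz $g$ and $0<\xi\le1$,
$$\Pr\Big[\Big|\frac1q\sum_a g(x_a)-g(C)\Big|>\xi\gamma\Big]\le2\cdot2^{-cq\xi^2}.\tag{4}$$

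Choose
$$h=\lceil\ell^{1/4}\rceil,\qquad q=\lceil200h^3/c\rceil,\qquad\lambda=120\kappa h.$$
For a regular $B$, let $T(B)$ consist of all scale-$(j-1)$ clusters $E$ with $U(E)\subseteq U(B)$ and $V(E)\ge V(B)-h$. Since $\ell/(2q)\le h$, it includes all pieces of $B$.

Take a maximal subfamily of $T(B)$ with disjoint sets $U(E)$, and choose one *test point* in each member. There are at most $2^h$ test points. Every point of every member of $T(B)$ is within $6\kappa\eta$ of one of them.

Apply (4) to the core $C$, with $\xi=1/(8h)$ and $g=d(z,\cdot)$ for each test point $z$. The total failure probability is at most $2^{h+1-3h}<1$. Fix a sample that succeeds for all test points. Use the box of the pieces containing $x_1,\dots,x_q$.

If $(y_a)$ lies in this box, then $d(x_a,y_a)\le3\kappa\eta$. Hence every point $x$ of a member of $T(B)$ satisfies
$$\Big|D(\{x\},C)-\frac1q\sum_a d(x,y_a)\Big|\le\frac{\gamma}{8h}+12\kappa\eta+3\kappa\eta=\frac{\gamma}{4h}.\tag{5}$$

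Now let $B,B'$ be as in $(*)$, named so that $V(B)\le V(B')$, and let $(y_a)$ lie in both boxes. By (1), every piece $E$ of $B'$ has $U(E)\subseteq N(y_1)\subseteq U(B)$. It also has $V(E)\ge V(B')-h\ge V(B)-h$. So $E$ belongs to both $T(B)$ and $T(B')$.

Apply (5) to both clusters and average over $x\in C'$. With (3) this gives
$$D(C',C)\le D(C',C')+\frac{\gamma}{2h}\le\theta_i+\frac{\gamma}{2h}\le\theta_{i+1}.$$
This proves $(*)$. Here $J=O(\ell^{3/4}\log\ell)$ and $\log\lambda=O(\log\ell)$, so (2) gives the stated bound.

### 4.3 Bounds for Centroid Linkage

Choose
$$h=\lceil\sqrt{\ell/\log\ell}\,\rceil,\qquad q=16h,\qquad\lambda=12\kappa.$$
Give each piece $E$ of a regular $B$ the weight $w_E=|E|/|B|$. The variance of the piece centroids is a sum over the joins that assemble $B$ from its pieces. A join of clusters with weights $w,w'$ contributes $ww'/(w+w')$ times its squared length. Moreover,
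$$\frac{ww'}{w+w'}\le w\ln\frac{w+w'}{w}\le(w+w')\ln(w+w')-w\ln w-w'\ln w'.$$
The last expression telescopes over the joins. As there are fewer than $2^h$ pieces,
$$\sum_Ew_E\|\mu(E)-\mu(B)\|^2\le\gamma^2\sum_Ew_E\ln\frac1{w_E}\le h\gamma^2.$$

We now use Maurey's sampling argument [14]. Draw $q$ pieces independently according to their weights. The mean of their centroids has expected squared distance at most $h\gamma^2/q=\gamma^2/16$ from $\mu(B)$. Fix a sample with distance at most $\gamma/4$, and use its box.

The mean of any tuple in this box is within $\gamma/4+3\kappa\eta=\gamma/2$ of $\mu(B)$. Two clusters whose boxes intersect thus have linkage at most $\gamma$, and they conflict. So no tuple lies in more than $\psi$ boxes. Here $J=O(\sqrt{\ell\log\ell})$ and $\log\lambda=O(\log\ell)$.

In all three cases $h,J\le\ell$ for large $n$. This completes the proof of Theorem 2.1. □

## 5. INPUTS THAT FORCE LONG JOINS

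We overlay many clusters on a small set of locations. A small offset keeps them apart while each one grows in small steps, as in the example of Dasgupta and Long [7]. The new ingredient is that the grown clusters have different *shapes*. The difference between shapes supplies a larger offset, so the construction can be repeated.

This section treats complete and average linkage. Centroid linkage is treated in Appendix A.

### 5.1 Stacking a Gadget

Let $W=W_1\times\dots\times W_H$, where each $W_i$ is finite and has at least two elements. Let $\operatorname{top}(w,w')$ be the largest coordinate at which $w$ and $w'$ differ, or 0 if they are equal. This is an ultrametric. An **$s$-cylinder** is a subset of $W$ obtained by fixing all coordinates greater than $s$.

**DEFINITION 5.1.** *A **gadget** consists of $W$, a finite metric space $Y$, numbers $\alpha>0$ and $b\ge100$, and maps $g_\tau:W\to Y$ indexed by at least $n$ **tags** $\tau$. Images are counted with multiplicity. We require:*

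*(a) $D(g_\tau W,g_{\tau'}W)$ equals $\alpha$ if $\tau=\tau'$, and lies in $[\alpha+b,\alpha+4b]$ otherwise.*

*For $1\le s\le H$ and all $(s-1)$-cylinders $Z,Z'$ we also require:*

*(b) If $Z\ne Z'$, then $D(g_\tau Z,g_\tau Z')$ equals $s$ when they lie in the same $s$-cylinder, and is at least $s+1$ otherwise.*

*(c) $D(g_\tau Z,g_{\tau'}Z')\ge s-2$ for all $\tau,\tau'$.*

Condition (c) holds whenever the distances involved are at least $\operatorname{top}$. Indeed, for a uniform pair in $Z\times Z'$ we have $\Pr[\operatorname{top}\le s-1-i]\le2^{-i}$ for $i\ge1$. So the mean of $\operatorname{top}$ is at least $s-2$.

**LEMMA 5.1.** *Given a gadget, put $\beta=b/4$ and $J=\lfloor(\ell-1)/\log(|Y||W|)\rfloor$, and assume $J\ge1$. Then the conclusion of Theorem 2.2 holds with $f(n)=\beta^J/(\alpha+b)$.*

**Proof:** Let $k=|Y|^J$. Take $k+1$ complete trees of height $J$ in which the children of each internal node are indexed by $W$. The leaves are our points, and there are $(k+1)|W|^J\le n$ of them. Identify each node with its set of leaves. Give distinct tags to nodes of equal height.

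For a point $x$ and $1\le j\le J$, put $x_j=g_\tau(w)$. Here $w$ indexes the child of the height-$j$ ancestor that contains $x$, and $\tau$ is the tag of the height-$(j+1)$ ancestor. For $j=J$ use any fixed tag. For distinct points, let $d_0$ be $\alpha$ if they have the same parent and $\alpha+b$ otherwise. Define the metric
$$d(x,x')=d_0(x,x')+\sum_{j=1}^J\beta^jd_Y(x_j,x'_j).$$
Grouping the points by $(x_1,\dots,x_J)$ shows that $0<\mathrm{OPT}_k\le\alpha+b$.

For distinct nodes $E,E'$ of height $j-1$, let $L_j(E,E')$ be their linkage computed from the terms of $d$ with index below $j$. Put $A_j=\alpha\beta^{j-1}+(\alpha+b)\sum_{i=0}^{j-2}\beta^i$.

**CLAIM 5.1.** *If $E,E'$ have the same parent, then $A_j\le L_j<A_j+\beta^j$. Otherwise $L_j\ge A_j+4\beta^j$.*

**Proof of claim:** We show by induction that $L_j=\beta^{j-1}e+e'$, where:

- $e=\alpha$ for equal parents, and $e\in[\alpha+b,\alpha+4b]$ for different parents;
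- $e'$ lies between $(\alpha+b)\sum_{i=0}^{j-2}\beta^i$ and $(\alpha+4b)\sum_{i=0}^{j-2}\beta^i$.

For $j=1$ this is the definition of $d_0$. For $j>1$, the linkage is the maximum or mean, over pairs of children, of $\beta^{j-1}d_Y(g_\tau w,g_{\tau'}w')+L_{j-1}$. These children have different parents, so $L_{j-1}$ lies in the range stated for $e'$. The tags $\tau,\tau'$ agree exactly when $E,E'$ have the same parent. Condition (a) completes the induction.

The claim follows because $3b\sum_{i=0}^{j-2}\beta^i\le24\beta^{j-1}<\beta^j$ and $b\beta^{j-1}=4\beta^j$.

We now show that the run proceeds through stages $(j,s)$ in lexicographic order. Stage $(j,s)$ starts with the $(s-1)$-cylinders of children of the height-$j$ nodes, and it ends with their $s$-cylinders.

Terms of $d$ with index above $j$ vanish inside a height-$j$ node. By Claim 5.1 and conditions (b) and (c), the linkage of two starting clusters is:

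- less than $A_j+(s+1)\beta^j$ if they lie in the same $s$-cylinder of the same node;
- at least $A_j+(s+1)\beta^j$ if they lie in different $s$-cylinders of the same node;
- at least $A_j+(s+2)\beta^j$ if they lie in different nodes.

The linkage of two unions is a maximum or mean of the linkages of their parts, so these bounds persist during the stage. Hence all joins of the first kind precede any other join, as required.

The run thus reaches the $k+1$ roots, and its last join before that has length at least $\beta^J$. □

### 5.2 A Gadget for Complete Linkage

Let $q=\lceil\ell\rceil$, $H=\lceil\log\ell/\log\log\ell\rceil$ and $W=\{0,1\}^{H-1}\times[q]$. Put $Y=W\times\{\pm1\}$. The distance between $(w,\sigma)$ and $(w',\sigma')$ is $2H$ if $w_H=w'_H$ and $\sigma\ne\sigma'$. Otherwise it is $\operatorname{top}(w,w')$.

This is a metric. Each class with fixed $(w_H,\sigma)$ is an ultrametric space of diameter below $H$, and any two classes are at constant distance $H$ or $2H$.

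The tags are the $2^q\ge n$ functions $\tau:[q]\to\{\pm1\}$, and $g_\tau(w)=(w,\tau(w_H))$. Distances are always at least $\operatorname{top}$, with equality for equal tags. This gives (b) and (c). Two different tags disagree somewhere, so (a) holds with $\alpha=b=H$.

We have $\log(|Y||W|)=(2+o(1))\log\ell$ and $\log\beta=(1-o(1))\log\log\ell$. Lemma 5.1 gives
$$\log f(n)=(1/2-o(1))\,\ell\log\log\ell/\log\ell.$$

### 5.3 A Gadget for Average Linkage

Here the shapes must differ on average. We combine the row-and-column equality test of Ambainis [2] with a Hadamard transform.

**Tags.** Let $t$ be the least power of two with $e^{t^4/8}\ge4n$, so $t=\Theta(\ell^{1/4})$. Put $R=t\log t$, and let $\chi$ be a $t^2\times t^2$ Hadamard matrix. Call an array $\tau:[t]\times[t]\times[t^2]\to\{\pm1\}$ *flat* if
$$\Big|\sum_p\chi(u,p)\,\tau(i,i',p)\Big|\le R\qquad\text{for all }i,i',u.$$
Write $\rho(\tau,\tau')=\langle\tau,\tau'\rangle/t^4$.

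By Hoeffding's inequality, a random array fails to be flat with probability at most $2t^4e^{-(\log t)^2/2}\le1/2$. It has $|\rho|>1/2$ with a given array with probability at most $2e^{-t^4/8}$. A greedy choice therefore yields at least $n$ flat arrays with pairwise $|\rho|\le1/2$. These are the tags.

**Points.** Put $b=100$, $h=8bR$ and $H=2h$. Coordinate $h+1$ of $W$ ranges over $[t]\times[t^2]$ and is called the *address*. All other coordinates are binary, and coordinate $H$ is called the *side*.

A point of $Y$ is a word $w\in W$ together with a *payload* in $\mathbb Z^t$. Payload entries lie in $[-R,R]$ on side 0 and in $\{\pm1\}$ on side 1. The map $g_\tau$ attaches these payloads:

- on side 0 with address $(i,u)$, the vector $\pi(i')=\sum_p\chi(u,p)\,\tau(i,i',p)$;
- on side 1 with address $(i',u')$, the vector $\pi'(i)=\tau(i,i',u')$.

**Distances.** Two points on the same side have distance $\operatorname{top}$ if both their addresses and their payloads agree. Otherwise they have distance $\max\{\operatorname{top},h\}$.

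Consider a side-0 point with address $(i,u)$ and payload $\pi$, and a side-1 point with address $(i',u')$ and payload $\pi'$. Their distance is
$$H+4b-\frac h2K,\qquad\text{where }K=\frac{\chi(u,u')\,\pi(i')\,\pi'(i)}{R}\in[-1,1].$$

On each side the distance is a maximum of two pseudometrics, and it separates points. Let $y,y'$ be on one side and $z$ on the other. Then $d(y,y')\le2h\le d(y,z)+d(y',z)$. The difference $|d(y,z)-d(y',z)|$ is zero if $y,y'$ have the same address and payload. Otherwise it is at most $h\le d(y,y')$. So $Y$ is a metric space.

**Verification.** Use tag $\tau$ on side 0 and tag $\tau'$ on side 1. By orthogonality of the columns of $\chi$, the mean of $K$ over both addresses is
$$\frac1{t^6R}\sum_{i,i',u',p}\tau(i,i',p)\,\tau'(i,i',u')\sum_u\chi(u,p)\chi(u,u')=\frac{\rho(\tau,\tau')}R.$$
Two cylinders on opposite sides with unrestricted addresses therefore have linkage
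$$H+4b\,(1-\rho(\tau,\tau')).\tag{6}$$

For cylinders on the same side, distances are at least $\operatorname{top}$, with equality for equal tags. So (b) and (c) hold for them.

For cylinders on opposite sides there are two cases. If $s\le h+1$, every distance is at least $3h/2\ge s+1$. If $s\ge h+2$, then (6) applies. Its value is at least $H$, and is exactly $H$ for equal tags. Opposite sides share an $s$-cylinder only when $s=H$, so (b) and (c) hold again.

By these formulas, $\alpha=D(g_\tau W,g_\tau W)$ does not depend on $\tau$, and $\alpha\le H$. For different tags, pairs on opposite sides raise the overall mean by $2b(1-\rho)\in[b,3b]$. Pairs on the same side can raise it only when $\operatorname{top}<h$, so they add between 0 and $h2^{-h}\le1$. This proves (a).

Finally, $\log(|Y||W|)=O(t\log t)$ and $\beta=25$. Lemma 5.1 gives $\log f(n)=\Omega(\ell^{3/4}/\log\ell)$.

## 6. CONCLUSION

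We asked how large a $\gamma$ constraint must be before closest-pair joining reaches the number of groups present in the data. For complete and average linkage in metric spaces, and centroid linkage in Euclidean spaces, the answer is a subpolynomial multiple of the group diameter. Cannot-link constraints multiply the number of clusters by at most $\psi$. The three growth rates reflect how many sample points are needed to describe a cluster under each linkage.

The results are asymptotic, and our lower-bound constructions have large constants. For average and centroid linkage, factors polynomial in $\log\log n$ remain between the exponents. We have not determined the ratios of complete and average linkage on Euclidean inputs, and we have not treated the $\epsilon$ constraint of [8].

## 8. APPENDIX A

### Proof of Theorem 2.2 for Centroid Linkage

The tags will be unit vectors. We first express each tag as an average of very sparse vectors, using only short steps. Moving orthogonally to the current position is a standard strategy in balancing games [15].

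**LEMMA 8.1.** *Let $p$ have $s$ coordinates equal to $1/\sqrt s$ and all others zero. Put $\xi=10^{-4}$ and $L=2\cdot10^8s$. There are nonnegative vectors $p(u)$ with coordinate sum $\sqrt s$, indexed by the binary strings of length at most $L$, such that:*

*(a) $p(\emptyset)=p$, and $p(u)$ is the midpoint of $p(u0)$ and $p(u1)$ for $|u|<L$;*

*(b) $\|p(u0)-p(u1)\|\le4\xi$;*

*(c) $p(u)$ has at most four nonzero coordinates when $|u|=L$.*

**Proof:** Given $v=p(u)$, let its children be $v\pm z$. If $v$ has at most four nonzero coordinates, take $z=0$. Otherwise one of two steps is available.

1. Three coordinates exceed $\xi$. Choose $z$ of norm $\xi$, supported on them, and orthogonal to both $v$ and the all-ones vector. In both children the squared norm rises by $\xi^2$.
2. Three coordinates satisfy $0<v_1\le v_2\le v_3\le\xi$. Take $z=(v_1,-v_2,v_2-v_1)$ on them, so $\|z\|\le2\xi$. Both children are nonnegative and have smaller support. The squared norm falls by at most $3\xi^2$.

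Both steps preserve the coordinate sum, so the squared norm never exceeds $s$. The support never grows. Along any branch there are thus at most $s$ steps of the second kind, and at most $s/\xi^2+3s$ of the first. The total is less than $L$. □

**Tags.** Let $a=10^{10}$, $J=\lfloor\sqrt{\ell/(5a)}\rfloor$, $s=10J$ and $Q=2^{aJ}$. A greedy choice gives at least
$$\frac{Q^s}{2^sQ^{s/2}}=2^{5aJ^2-10J}$$
words in $[Q]^s$ at pairwise Hamming distance at least $s/2$. Represent a word $\tau$ by its indicator vector in $\mathbb R^{sQ}$, divided by $\sqrt s$. These unit vectors $p_\tau$ are at pairwise distance at least 1. Apply Lemma 8.1 to each of them.

**Tree vectors.** Take orthonormal vectors $e_v$ indexed by the binary strings of length less than $L$. Put $\varphi(\emptyset)=0$, $\varphi(v0)=\varphi(v)-e_v/2$ and $\varphi(v1)=\varphi(v)+e_v/2$. Sibling strings have images at distance 1. Any other two strings, neither a prefix of the other, have images at squared distance at least $5/4$.

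**Points.** Let $k=2^{LJ}(3s^2Q\cdot100^J)^{4J}$. Take $k+1$ complete trees of height $J$, with children indexed by $\{0,1\}^L$. The logarithm of the number of leaves is at most
$$(4a+4\cdot10^9+27)J^2+O(J\log J)\le4.5\,aJ^2$$
for large $J$. So there are at most $n$ leaves, and nodes of equal height can be given distinct tags.

For a leaf $x$, let $\tau_j$ be the tag of its height-$j$ ancestor. Let $w_j$ index the child of that ancestor containing $x$. The point $x$ has the following orthogonal blocks of coordinates:

- tree block $j$, for $1\le j\le J$, equal to $100^j\varphi(w_j)$;
- tag block $j$, for $1\le j<J$, equal to $2\cdot100^{j+1}p_{\tau_{j+1}}(w_j)$;
- tag block 0, equal to $200\,p_{\tau_1}$.

Distinct leaves give distinct points.

**CLAIM 8.1.** *$0<\mathrm{OPT}_k\le400+\sqrt{8J}$.*

**Proof of claim:** There are more than $k$ points, so $\mathrm{OPT}_k>0$. Group the points by their tree blocks and by the integer parts of the coordinates of tag blocks $1,\dots,J-1$.

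Each of these tag blocks has at most four nonzero coordinates, each at most $2\cdot100^J\sqrt s$. So there are at most $k$ groups. Within a group, each such block contributes at most 8 to a squared distance. Tag block 0 contributes at most $400^2$.

**CLAIM 8.2.** *For $j=1,\dots,J$, every run passes from the clustering by nodes of height $j-1$ to the clustering by nodes of height $j$.*

**Proof of claim:** On a node of height $i\ge1$, tree block $i$ has mean zero. On a node of height $i<J$, tag block $i$ has mean $2\cdot100^{i+1}p_\tau$, where $\tau$ is the tag of its parent.

We maintain the invariant that each cluster has the form $(B,u)$. This denotes the union of those children of a height-$j$ node $B$ whose index begins with $u$. There are three kinds of pairs.

1. *Clusters in different nodes.* Tag block $j-1$ puts their centroids at distance at least $2\cdot100^j$.
2. *Clusters $(B,u),(B,u')$ with $u,u'$ not siblings.* Tree block $j$ puts their centroids at distance at least $\sqrt{5/4}\cdot100^j$.
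3. *Clusters $(B,u0),(B,u1)$.* Their centroids differ by $100^j$ in tree block $j$. They differ by at most $0.08\cdot100^j$ in tag block $j$, if it is present. In the tag blocks $i\le j-2$ they differ by at most $\sum_{i\le j-2}4\cdot100^{i+1}\le0.05\cdot100^j$ in total. They agree in all other blocks. Their distance is therefore less than $\sqrt{5/4}\cdot100^j$.

While some node $B$ is incomplete, a pair of the third kind exists, since a longest string $u$ present in $B$ has its sibling present. Every join is therefore of the third kind. Such joins preserve the invariant, which proves the claim.

By Claim 8.2, the run makes a join of length at least $100^J$ before it reaches $k$ clusters. With Claim 8.1 we obtain
$$f(n)=\frac{100^J}{400+\sqrt{8J}}=2^{\Omega(\sqrt\ell)}.$$
This completes the proof of Theorem 2.2. □
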